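# On the Affine Invariance of Primal-Dual Augmented Lagrangian Methods for Degenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for the Lagrange system is affine invariant, but it slows down when the constraint Jacobian loses rank. The Primal-Dual Augmented Lagrangian (PDAL) method tolerates the loss of rank, but it is not invariant. We construct an affine invariant PDAL method, which obtains its penalty matrix from the Hessians of the constraints. Near a noncritical multiplier it converges quadratically for any rank of the Jacobian, under a condition on second derivatives that is generic when there are fewer constraints than variables. For quadratic data with independent constraint Hessians and a positive definite Lagrangian Hessian at a solution, a version without line search converges from every point where that Hessian is positive definite. We also show that the Lagrangian Hessian alone is not enough for such a method, and that no affine invariant method using derivatives of bounded order converges locally on all problems that satisfy the second-order sufficient condition.

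**Keywords:** Augmented Lagrangian; Affine invariance; Degenerate constraints; Stabilized SQP; Quadratic rate of convergence

**Mathematics Subject Classifications:** 90C30; 90C55; 65K05

## 1 Introduction

A step of the multipliers method of Hestenes [11] and Powell [21] amounts to solving a nonlinear primal-dual system. One Newton step for this system gives a regularized Newton step for the Lagrange equations [2]. Polyak [20] took the penalty parameter to be the reciprocal of the Lagrange residual. He proved that the resulting PDAL method converges quadratically under linear independence of the constraint gradients and the second-order sufficient condition.

The same iteration is known as stabilized SQP, and its main advantage over Newton's method is that linear independence is not needed (see Wright [22], Hager [9], Fernández and Solodov [8]). For equality constraints it suffices that the multiplier be noncritical (Izmailov and Solodov [13]). On degenerate problems Newton's method itself is typically only linearly convergent [14]. Recent work treats composite problems [10] and the rate of the primal sequence [23].

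Stabilization has a cost. Newton's method is unaffected by affine changes of the variables and by linear recombination of the constraints, and much of its theory rests on this fact [3, 19]. The PDAL method is affected by both. For example, let us minimize $\frac12\|x\|^2$ subject to $\varepsilon x_1=0$, starting from $x=(t,0)$, $\lambda=t/\varepsilon$. Newton's method finishes in one step, while each PDAL step changes $x_1$ by less than $\varepsilon$.

In this paper we ask whether one method can be both invariant and quadratically convergent on degenerate problems. To our knowledge, neither such a method nor an obstruction to it has been known. For $n$ variables and $q$ constraints we obtain the following answers.

1. There is an affine invariant PDAL method that converges quadratically near a noncritical multiplier for any rank of the Jacobian, under condition (A2) below (Theorem 4.3). The condition holds if the constraint Hessians are independent and the Lagrangian Hessian is positive definite. For $q<n$ it also holds for almost all second derivatives.
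2. For quadratic data in the positive definite case, a safeguarded version converges from any primal point and any multiplier with a positive definite Lagrangian Hessian. Its global error bound involves one invariant number, and its final rate is R-quadratic (Theorem 5.2).
3. An affine invariant one-point method that uses only first derivatives and the Lagrangian Hessian, and is superlinear on regular quadratic programs, must take Newton's step. It is therefore not superlinear at generic degenerate solutions (Theorem 6.1).
4. Some exceptional problems cannot be avoided. For each $r$ there is a polynomial problem satisfying the second-order sufficient condition on which every affine invariant method of order $r$ stalls at points arbitrarily close to the solution. If only the constraints are transformed, the first quadratic step on analytic problems costs about $q/(r+1)$ evaluations in the worst case (Theorems 3.2 and 6.2).

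Several ingredients come from earlier work. Matrix stabilizers, built from Euclidean approximations of the degeneracy subspace, were studied by Izmailov and Uskov [15]. Moré [17] made the Levenberg–Marquardt method invariant under diagonal scaling of the variables. A matrix of the form (12) occurs in second-order filtering [1], and in the setting of Section 5 it defines Dikin's ellipsoid [4, 19]. Our use of a log-determinant distance follows interior proximal methods [6]. For global results on Newton's method regularized by the gradient norm in a fixed metric, see [5].

Section 2 contains the assumptions and the notions of invariance. Section 3 treats matrix penalties. The affine invariant method is described in Section 4, and its global convergence is proved in Section 5. Section 6 contains the negative results, and Section 7 some open questions.

## 2 Statement of the problem and basic assumptions

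We consider the problem

$$\text{(P)}\qquad \min\{f(x)\mid c(x)=0\},\qquad f:\mathbb R^n\to\mathbb R,\quad c:\mathbb R^n\to\mathbb R^q,$$

with Lagrangian $L(x,\lambda)=f(x)-\lambda^Tc(x)$. At $y=(x,\lambda)$ we write

$$g=\nabla_xL(y),\quad H=\nabla^2_{xx}L(y),\quad J=\nabla c(x),\quad T_i=\nabla^2c_i(x),\quad T(u)=\sum_{i=1}^q u_iT_i .$$

Let $y^*=(x^*,\lambda^*)$ solve the Lagrange system $g=0$, $c=0$. A star marks values at $y^*$. The Hessians of $f$ and $c_i$ are assumed Lipschitz continuous near $x^*$. Norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $C$ denotes constants that do not depend on $y$.

Nothing is assumed about the rank of $J^*$. Put $D=\ker J^{*T}$ and $R=D^\perp$, and split $v\in\mathbb R^q$ as $v_R+v_D$. The multipliers at $x^*$ form the set $\lambda^*+D$. We measure the error by

$$e=x-x^*,\qquad d=(\lambda-\lambda^*)_R,\qquad E=E(y)=\|e\|+\|d\|.$$

Our first assumption is that $\lambda^*$ is *noncritical*.

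**(A1)** If $J^*\xi=0$ and $H^*\xi\in\operatorname{range}J^{*T}$, then $\xi=0$.

This follows from the second-order sufficient condition

$$\xi^TH^*\xi>0\qquad\text{for all }\xi\ne0\text{ with }J^*\xi=0. \tag{1}$$

Under (A1) the map $(\xi,v)\mapsto(H^*\xi-J^{*T}v,\,J^*\xi)$ is injective on $\mathbb R^n\times R$. Hence

$$\|\xi\|+\|v\|\le C\left(\|H^*\xi-J^{*T}v\|+\|J^*\xi\|\right),\qquad \xi\in\mathbb R^n,\ v\in R. \tag{2}$$

Since $\nabla_xL(x^*,\lambda)=-J^{*T}d$, Taylor's formula gives, near $y^*$,

$$g=He-J^{*T}d+O(\|e\|^2),\qquad c(x)=J^*e+O(\|e\|^2). \tag{3}$$

We say that a method $y\mapsto\hat y$ *converges quadratically at* $y^*$ if for some $\rho$ and all $y$ near $y^*$

$$E(\hat y)\le\rho E(y)^2,\qquad\|\hat y-y\|\le\rho E(y). \tag{4}$$

In that case, for a close enough starting point, $E$ is at least halved at each step and the steps are summable. The iterates $y^s$ thus stay near $y^*$ and converge to a solution $y^\infty=(x^*,\lambda^\infty)$. Moreover $E(y^s)/2\le\|y^s-y^\infty\|\le2\rho E(y^s)$, so the rate is Q-quadratic.

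A *reformulation* of (P) is given by

$$x=Px'+x_0,\qquad c'(x')=Ac(x),\qquad f'(x')=\alpha\left(f(x)+\mu^Tc(x)\right)+\beta,\qquad\lambda'=\alpha A^{-T}(\lambda+\mu), \tag{5}$$

where $P$ and $A$ are nonsingular, $\alpha>0$, $x_0\in\mathbb R^n$, $\mu\in\mathbb R^q$ and $\beta\in\mathbb R$. The new Lagrangian is $\alpha L+\beta$.

A *step of order $r$ with $N$ evaluations* is a deterministic procedure of the following kind. It receives $y$, chooses $N$ points one after another, learns the derivatives of $f$ and $c$ of orders $0,\dots,r$ at each of them, and returns $\hat y$. We impose no continuity and no limit on computation. A breakdown counts as $\hat y=y$, so the step is defined for all smooth data. The first several steps of a method with memory together form one such step.

A step is *affine invariant* if its evaluation points and its result transform according to (5) under every reformulation. It is *constraint invariant* if this holds for $P=I$ and $\alpha=1$. Newton's method is affine invariant. The method of [20] respects $x_0$, $\mu$ and $\beta$, but not $A$.

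## 3 Augmented Lagrangian with a penalty matrix

For a positive definite matrix $K$ we consider the Augmented Lagrangian $L(x,\lambda)+\frac12c(x)^TKc(x)$. A step of the multipliers method solves

$$\nabla_xL(\hat x,\hat\lambda)=0,\qquad\hat\lambda=\lambda-Kc(\hat x).$$

We write $K^{-1}=\nu S$ with a scalar $\nu>0$. Linearization at $y$ gives

$$\begin{pmatrix}H&-J^T\\ J&\nu S\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta\lambda\end{pmatrix}=-\begin{pmatrix}g\\ c\end{pmatrix}. \tag{6}$$

The method of [20] has $S=I$. The next lemma is a variant of the estimates in [13, 15]. In it $H$ and $J$ are arbitrary matrices.

**Lemma 3.1** *Let (A1) hold and $\kappa\ge1$. There are $\varepsilon>0$ and $C$ such that, whenever*

$$\|H-H^*\|\le\varepsilon,\qquad0<\nu\le\varepsilon,\qquad\|J-J^*\|\le\kappa\nu,\qquad\kappa^{-1}I\preceq S\preceq\kappa I,$$

*the system $H\xi-J^Tv=a$, $J\xi+\nu Sv=b$ has a unique solution, and*

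$$\|\xi\|+\|v_R\|\le C(\|a\|+\|b\|),\qquad\|v\|\le C(\|a\|+\nu^{-1}\|b\|). \tag{7}$$

*Proof.* Let $(\xi,v)$ be a solution and $\ell=\|\xi\|+\|v_R\|$. We multiply the second equation by $v_D^T$. Since $v_D^TJ^*=0$,

$$\nu v_D^TSv_D=v_D^T\left(b-(J-J^*)\xi-\nu Sv_R\right),$$

so $\|v_D\|\le\kappa(\nu^{-1}\|b\|+\kappa\ell)$. Next,

$$H^*\xi-J^{*T}v_R=a+(H^*-H)\xi+(J-J^*)^Tv,\qquad J^*\xi=b-(J-J^*)\xi-\nu Sv.$$

By (2),

$$\ell\le C(\|a\|+\|b\|+\varepsilon\ell+\nu\|v_D\|)\le C'(\|a\|+\|b\|+\varepsilon\ell).$$

For small $\varepsilon$ this proves (7). The case $a=0$, $b=0$ shows that the matrix is nonsingular. □

Constraint invariance is obtained by taking for $S$ a Gram matrix of the constraints. We consider two choices:

$$W(x)=JJ^T+\left(\operatorname{tr}T_iT_j\right)_{i,j=1}^q, \tag{8}$$

$$W(x)=\sum_{l=1}^m\sum_{|\gamma|\le r}\partial^\gamma c(x+h_l)\,\partial^\gamma c(x+h_l)^T,\qquad m=\left\lceil\frac q{r+1}\right\rceil, \tag{9}$$

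where $r\ge2$ and $h_1,\dots,h_m\in\mathbb R^n$ are fixed. In both cases we solve (6) with

$$S=W(x),\qquad\nu=\|g\|+\left(c^TW^{-1}c\right)^{1/2}, \tag{10}$$

and set $\hat y=y+(\Delta x,\Delta\lambda)$. If $\nu=0$, we set $\hat y=y$.

**Theorem 3.2** *Both methods are constraint invariant. Under (A1) they converge quadratically at $y^*$ in the following cases.*

*(i) The matrix is (8), and no $u\neq0$ satisfies both $J^{*T}u=0$ and $T^*(u)=0$.*

*(ii) The matrix is (9), the $c_i$ are analytic on $\mathbb R^n$ and linearly independent as functions, and $(h_1,\dots,h_m)$ lies outside a null set that depends on $c$ and $x^*$.*

*Proof.* Replacing $c$ by $Ac$ replaces $W$ by $AWA^T$. Thus $\nu$ and $\Delta x$ are unchanged, and $\Delta\lambda$ becomes $A^{-T}\Delta\lambda$. The parameters $x_0,\mu,\beta$ have no effect on (6).

Suppose that $W(x^*)\succ0$. By (2) and (3), $E/C\le\nu\le CE$ near $y^*$. The vectors $\xi=e+\Delta x$ and $v=d+\Delta\lambda$ solve the system of Lemma 3.1 with

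$$a=He-J^Td-g=O(E^2),\qquad b=Je-c+\nu Wd=O(E^2).$$

Since $E(\hat y)=\|\xi\|+\|v_R\|$, the bounds (7) give (4).

In case (i) the hypothesis says exactly that $W(x^*)\succ0$.

For case (ii), let $V\ne\{0\}$ be a finite-dimensional space of analytic functions. Let $V_j(x)$ consist of the elements whose derivatives of orders $0,\dots,j$ vanish at $x$. Outside a closed null set its codimension has a constant value $r_j$, and $r_0=1$.

Suppose that $r_{j+1}=r_j$. Then $V_{j+1}(x)=V_j(x)$ on some ball. Let $x\mapsto\varphi_x\in V_j(x)$ be smooth there. Differentiating the identities $(\partial^\gamma\varphi_x)(x)=0$, $|\gamma|\le j$, shows that the derivatives of the map $x\mapsto\varphi_x$ also lie in $V_j(x)$. Hence $V_j(x)$ is constant on the ball. Its elements vanish on the ball, so $V_j(x)=\{0\}$.

Therefore $r_j$ increases strictly until it reaches $\dim V$. We apply this $m$ times, starting with $V=\operatorname{span}\{c_i\}$ and replacing $V$ by $V_r(x^*+h_l)$. For almost every $h_l$ the dimension either drops by at least $r+1$ or becomes zero. Thus $W(x^*)\succ0$ for almost all $(h_1,\dots,h_m)$. □

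Case (i) includes all problems with linearly independent constraint gradients. Case (ii) uses $m+1$ evaluations, and Theorem 6.2 shows that at most one of them can be saved. Both methods depend on the Euclidean norm of $x$ and on the scale of $f$. We remove this dependence next.

## 4 Affine invariant Primal-Dual Augmented Lagrangian method

We need a primal metric $B$ determined by the problem itself. If $H\succ0$, we take $B=H$. Otherwise we form

$$N_i=H^{-1}T_i,\qquad\Gamma=\left(\operatorname{tr}N_iN_j\right)_{i,j=1}^q,\qquad Z=\sum_{i,j}(\Gamma^{-1})_{ij}N_iN_j.$$

If these matrices exist and $Z$ has $n$ distinct complex eigenvalues, with eigenvectors $z_1,\dots,z_n$, we define $B$ by

$$B^{-1}=\sum_{k=1}^n\frac{z_k\bar z_k^T}{|z_k^THz_k|}. \tag{11}$$

In both cases the dual metric is

$$S=\left(\operatorname{tr}B^{-1}T_iB^{-1}T_j\right)_{i,j=1}^q,\qquad\text{so that}\quad u^TSu=\|B^{-1/2}T(u)B^{-1/2}\|_F^2. \tag{12}$$

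A change of the multipliers is thus measured by the relative change it causes in the Lagrangian Hessian. Our second assumption is the following.

**(A2)** The matrices $T_1^*,\dots,T_q^*$ are linearly independent. In addition, either (a) $H^*\succ0$, or (b) $H^*$ and $\Gamma^*$ are nonsingular and $Z^*$ has distinct eigenvalues.

The Jacobian does not enter (A2).

Let $\theta\ge1$. The value $\theta=1$ is enough for local convergence, and larger values are used in Section 5. One step of the method is as follows.

1. Put $p=-H^{-1}g$ and $\tilde x=x+p$. Evaluate the quadratic models of the constraints and their Jacobian at $\tilde x$:
$$\tilde c=c+Jp+\tfrac12\left(p^TT_ip\right)_{i=1}^q,\qquad\tilde J=J+\left(p^TT_i\right)_{i=1}^q. \tag{13}$$
2. Compute the merit function
$$\nu=\theta\left(\tilde c^TS^{-1}\tilde c\right)^{1/2}+g^TB^{-1}g. \tag{14}$$
If $\nu=0$, then $y$ solves the Lagrange system, and we stop.
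3. Solve the primal-dual system
$$\begin{pmatrix}H&-\tilde J^T\\ \tilde J&\nu S\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta\lambda\end{pmatrix}=-\begin{pmatrix}0\\ \tilde c\end{pmatrix}. \tag{15}$$
4. Set $\hat x=\tilde x+\Delta x$ and $\hat\lambda=\lambda+\Delta\lambda$.

Where $B$ is undefined or $S$ is singular, for instance when the constraints are linear, we take Newton's step instead. The method has order two and uses one evaluation.

**Lemma 4.1** *(i) The method is affine invariant.*

*(ii) Under (A2), the matrices $B$ and $S$ are real, positive definite and continuous near $y^*$.*

*(iii) If $q<n$, then (A2) holds for all tuples of symmetric matrices $(H^*,T_1^*,\dots,T_q^*)$ outside a proper algebraic subset.*

*Proof.* We begin with (ii). The matrix $HZ=\sum(\Gamma^{-1})_{ij}T_iH^{-1}T_j$ is symmetric, so $z_k^THz_l=0$ for $k\ne l$. Since $H$ is nonsingular and the $z_k$ form a basis, $z_k^THz_k\ne0$.

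The sum (11) is Hermitian and positive definite, and it does not depend on the scaling of the $z_k$. It is real because conjugation permutes the eigenlines. It is continuous because the eigenvalues are simple. Since $H^*$ is nonsingular, the same definition of $B$ applies throughout a neighbourhood of $y^*$. Independence of the $T_i^*$ gives $S\succ0$.

(i) Under (5),

$$g'=\alpha P^Tg,\quad H'=\alpha P^THP,\quad J'=AJP,\quad T_i'=\sum_jA_{ij}P^TT_jP.$$

Hence $\Gamma'=\alpha^{-2}A\Gamma A^T$ and $Z'=P^{-1}ZP$. With either definition of $B$ we obtain

$$B'=\alpha P^TBP,\quad S'=\alpha^{-2}ASA^T,\quad p'=P^{-1}p,\quad\tilde c'=A\tilde c,\quad\tilde J'=A\tilde JP,\quad\nu'=\alpha\nu.$$

Substitution in (15) gives $\Delta x'=P^{-1}\Delta x$ and $\Delta\lambda'=\alpha A^{-T}\Delta\lambda$. The cases in which Newton's step is taken are also preserved by (5).

(iii) Condition (b) implies independence of the $T_i^*$. It says that certain rational functions of the entries do not vanish, so one example is enough. Take $H=I$, and let $T_i$ be diagonal with the $i$-th column of $X$ on its diagonal, where $X\in\mathbb R^{n\times q}$ has orthonormal columns. Then $\Gamma=I$, and $Z$ is the diagonal part of $XX^T$. By Horn's theorem [12], every vector in $[0,1]^n$ with sum $q$ is the diagonal of an orthogonal projection of rank $q$. For $0<q<n$ such a vector can have distinct entries. □

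The merit function (14) is in general not equivalent to $E$. It is equivalent to

$$\tau=\|d\|+\|e\|^2,$$

which satisfies $E^2/2\le\tau\le E$ for $E\le1$.

**Lemma 4.2** *Let (A1) and (A2) hold, and put $\tilde e=\tilde x-x^*$. For $y$ near $y^*$ and all $\theta\ge1$,*

$$H\tilde e=J^{*T}d+O(\|e\|^2),\quad\tilde e=O(\tau),\quad\tilde J=J^*+O(\tau),\quad\tilde c=J^*\tilde e+O(\tau E), \tag{16}$$

$$\tau/C\le\nu\le C\theta\tau. \tag{17}$$

*Proof.* Let $\|y-y^*\|\le\delta$ with $\delta$ small. We have $H\tilde e=He-g$, so (3) gives the first relation in (16). The second follows because $H^{-1}$ is bounded. Since $p=O(E)$,

$$\tilde J=\nabla c(\tilde x)+O(E^2),\qquad\tilde c=c(\tilde x)+O(E^3).$$

Expanding $\nabla c$ and $c$ at $x^*$ gives the last two relations. Together with $g=O(E)$ they imply the upper bound in (17).

For the lower bound we apply (2) to $(\tilde e,d)$ and use $H-H^*=O(\delta)$. This yields

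$$\|d\|\le C\left(\|\tilde c\|+\|e\|^2+\delta\tau\right).$$

From $e=\tilde e-p$ we get $\|e\|^2\le C(\|g\|^2+\delta\tau)$. Thus $\tau\le C(\nu+\delta\tau)$, which proves the claim for small $\delta$. □

**Theorem 4.3** *Let (A1) and (A2) hold, with $J^*$ of any rank. There are $\delta,\rho>0$ such that, if $\|y-y^*\|\le\delta$, $\theta\ge1$ and $\theta E(y)\le\delta$, then the step (13)–(15) is well defined and*

$$E(\hat y)\le\rho\,\theta E(y)^2,\qquad\|\hat y-y\|\le\rho E(y). \tag{18}$$

*In particular, for fixed $\theta$ the affine invariant PDAL method converges quadratically at $y^*$.*

*Proof.* If $E=0$, then $\nu=0$ and there is nothing to prove. Otherwise (16) and (17) give $0<\nu\le C\delta$ and $\|\tilde J-J^*\|\le C\nu$. By Lemma 4.1(ii), Lemma 3.1 applies to the matrix in (15).

The vectors $\xi=\tilde e+\Delta x=\hat x-x^*$ and $v=d+\Delta\lambda$ solve the system of that lemma with

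$$a=H\tilde e-\tilde J^Td=O(\|e\|^2+\tau\|d\|)=O(E^2),$$

$$b=\tilde J\tilde e-\tilde c+\nu Sd=O(\tau E)+O(\nu E)=O(\nu E).$$

By (7),

$$E(\hat y)=\|\xi\|+\|v_R\|\le C(E^2+\nu E)\le C\theta E^2,\qquad\|v\|\le CE.$$

Since $\hat y-y=(\xi-e,\,v-d)$ and $\theta E\le\delta$, both bounds in (18) follow. □

**Remark 1** The value of $\nu$ can be as small as $E^2$. Without operation 1 the vector $b$ would also be of order $E^2$, and (7) would allow the multipliers to drift by a constant at each step. The quadratic model reduces $b$ to $O(\nu E)$.

## 5 Global convergence for quadratic data

In this section $f$ and the $c_i$ are polynomials of degree at most two, and (A2) holds with $H^*\succ0$. There is no restriction on $q$. The feasible set need not be convex. Still, $x^*$ is the unique global minimizer, because $f=L(\cdot,\lambda^*)$ on that set.

Such problems are often degenerate, since redundant constraints are added on purpose to obtain a multiplier with a convex Lagrangian [7]. Independence of the $T_i$ can always be arranged. If $T(u)=0$, then $u^Tc$ is affine. It either vanishes identically and can be dropped, or it can be used to eliminate a variable. This reduction is repeated as long as necessary.

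Now $H$ depends only on $\lambda$. If $H\succ0$, then $\tilde x$ minimizes $L(\cdot,\lambda)$, and $\tilde c=c(\tilde x)$, $\tilde J=\nabla c(\tilde x)$. We define the duality gap and the distance between Hessians by

$$\psi(\lambda)=f(x^*)-L(\tilde x,\lambda)=\tfrac12\tilde e^TH\tilde e,$$

$$\Phi(\lambda)=\operatorname{tr}M-\ln\det M-n,\qquad M=H^{-1/2}H^*H^{-1/2}.$$

The number $\Phi\ge0$ is unchanged by (5). For $t>0$, the quantity $t-1-\ln t$ is at least $t/2-1$ and at least $(t-1)^2/(2\max\{1,t\})$. Therefore

$$\|M\|\le2(1+\Phi),\qquad\|M-I\|_F\le2(1+\Phi). \tag{19}$$

Put $Q=\tilde JH^{-1}\tilde J^T$ and

$$\omega(\nu)=\tilde c^T(Q+\nu S)^{-1}\tilde c.$$

If $\tilde c=0$, then $\tilde x$ is a feasible minimizer of $L(\cdot,\lambda)$, so $\tilde x=x^*$ and the step solves the problem. Otherwise $\omega$ is positive and decreasing, and the equation $\nu=\theta^2\omega(\nu)$ has a unique positive root $\nu_-$.

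The *safeguarded method* makes two changes at step $s=0,1,\dots$

- It uses $\theta=\theta_s=4(s+1)^{2/3}$.
- It keeps the value (14) if $\omega(\nu)\ge\omega(\nu_-)/3$, and replaces it by $\nu_-$ otherwise.

Under (5) we have $\omega'(\alpha\nu)=\alpha\omega(\nu)$, so this method is affine invariant too. The value (14) satisfies $\omega(\nu)\le\tilde c^TS^{-1}\tilde c/\nu\le\nu/\theta^2$. Hence in both cases

$$\omega(\nu_-)/3\le\omega(\nu)\le\nu/\theta^2. \tag{20}$$

**Lemma 5.1** *Let $H\succ0$, $\tilde c\ne0$, $\theta\ge4$ and $\omega(\nu)\le\nu/\theta^2$. Then the step (15) gives $H(\hat\lambda)\succ0$ and*

$$\psi(\hat\lambda)\le\psi(\lambda)-\omega(\nu)/3, \tag{21}$$

$$1+\Phi(\hat\lambda)\le(1+4\theta^{-2})(1+\Phi(\lambda)). \tag{22}$$

*Moreover,*

$$\psi(\lambda)\le3\theta(1+\Phi(\lambda))\,\omega(\nu_-). \tag{23}$$

*Proof.* Write $u=\Delta\lambda$, $\omega=\omega(\nu)$ and $U=H^{-1/2}T(u)H^{-1/2}$. By (15), $(Q+\nu S)u=-\tilde c$. Thus

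$$\omega=-\tilde c^Tu=u^TQu+\nu\|U\|_F^2,$$

so $\|U\|_F\le1/\theta$ and $u^TQu\le\omega\le\nu/\theta^2$. In particular,

$$\hat H:=H(\hat\lambda)=H^{1/2}(I-U)H^{1/2}\succeq\tfrac34H.$$

At $\tilde x$ the function $L(\cdot,\hat\lambda)$ has value $L(\tilde x,\lambda)+\omega$ and gradient $-\tilde J^Tu$. Minimizing it, we obtain

$$\psi(\lambda)-\psi(\hat\lambda)=\omega-\tfrac12u^T\tilde J\hat H^{-1}\tilde J^Tu\ge\omega-\tfrac23u^TQu.$$

This proves (21).

Let $v=\lambda^*-\lambda$ and $\eta=-\tilde c^Tv$. Comparing the values and gradients of $L(\cdot,\lambda)$ and $L(\cdot,\lambda^*)$ at $\tilde x$ gives

$$\eta=\psi(\lambda)+\tfrac12\tilde e^TH^*\tilde e,\qquad\tilde J^Tv=-H^*\tilde e.$$

Also $M-I=-H^{-1/2}T(v)H^{-1/2}$. Consequently

$$\psi(\lambda)\le\eta,\qquad v^TQv\le2\|M\|\eta,\qquad v^TSv=\|M-I\|_F^2. \tag{24}$$

We use $(I-U)^{-1}=I+U+U^2(I-U)^{-1}$ and $\ln\det(I-U)\le-\operatorname{tr}U$ to obtain

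$$\Phi(\hat\lambda)-\Phi(\lambda)=\operatorname{tr}\left[\left((I-U)^{-1}-I\right)M\right]+\ln\det(I-U)\le\operatorname{tr}U(M-I)+\frac{4\|M\|}{3\theta^2}.$$

By (24) and the Cauchy–Schwarz inequality, $u^TQv\le\eta+\frac12\|M\|u^TQu$. Hence

$$\operatorname{tr}U(M-I)=-u^TSv=\frac{u^TQv-\eta}{\nu}\le\frac{\|M\|}{2\theta^2}.$$

So $\Phi$ increases by at most $2\|M\|/\theta^2$, and (19) gives (22).

Finally, take $\nu=\nu_-$, so that $\nu=\theta^2\omega$. From $\eta=u^T(Q+\nu S)v$ and (24),

$$\eta^2\le\omega\left(2\|M\|\eta+\theta^2\omega\|M-I\|_F^2\right).$$

Thus $\eta\le\omega(2\|M\|+\theta\|M-I\|_F)\le2(2+\theta)(1+\Phi)\,\omega$. Since $\theta\ge4$, this proves (23). □

**Theorem 5.2** *Let the data be quadratic, the $T_i$ linearly independent, and $H^*\succ0$. Start the safeguarded method from any $x^0$ and any $\lambda^0$ with $H(\lambda^0)\succ0$. Then either it solves (P) in finitely many steps, or the following statements hold.*

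*(i) For all $s$ we have $H(\lambda^s)\succ0$ and*

$$\psi(\lambda^s)\le\psi(\lambda^0)\exp\left(-\frac{s^{1/3}}{324\,(1+\Phi(\lambda^0))}\right). \tag{25}$$

*(ii) The iterates converge to a solution $(x^*,\lambda^\infty)$ with $H(\lambda^\infty)\succ0$. The value (14) is kept for all large $s$, and $\|y^s-(x^*,\lambda^\infty)\|\le C\zeta^{2^s}$ for some $0<\zeta<1$.*

*Proof.* (i) We have $\sum_s4\theta_s^{-2}\le1$, so (22) gives $1+\Phi(\lambda^s)\le3(1+\Phi(\lambda^0))$. By (20), (21) and (23),

$$\psi(\lambda^{s+1})\le\left(1-\frac1{81\,\theta_s(1+\Phi(\lambda^0))}\right)\psi(\lambda^s).$$

Since $\sum_{j<s}\theta_j^{-1}\ge s^{1/3}/4$, we obtain (25).

(ii) Because $\Phi$ is bounded, the matrices $H(\lambda^s)$ stay in a compact set of positive definite matrices. Because the $T_i$ are independent, the sequence $\{\lambda^s\}$ is bounded.

For quadratic data $H\tilde e=J^{*T}d$ holds exactly. Hence $\|\tilde e\|$, $\|d\|$ and $\sqrt\psi$ are of the same order along the sequence. Also $\Delta x^TH\Delta x=u^TQu\le3\psi$ by (21). Therefore $E(y^{s+1})\le C\sqrt{\psi(\lambda^s)}$, and (25) gives

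$$\sum_sE(y^s)<\infty,\qquad\theta_sE(y^s)\to0. \tag{26}$$

The value (14) is $O(\theta_sE(y^s))$, so it tends to zero. Both $\tilde c^Td$ and $d^TQd$ equal $2\psi+O(\|d\|^3)$. For the value (14) we thus have

$$\omega(\nu)\ge\frac{(\tilde c^Td)^2}{d^T(Q+\nu S)d}=(2-o(1))\psi.$$

On the other hand, $\omega(\nu_-)\le3\psi$ by (21). So (14) is kept for large $s$.

Let $\lambda^\infty$ be a limit point of $\{\lambda^s\}$. It is a multiplier and $H(\lambda^\infty)\succ0$, so Theorem 4.3 applies at $(x^*,\lambda^\infty)$ with the same function $E$. By (18) and (26), once a late iterate is close to this point, all subsequent iterates remain close and the steps are summable. Thus the whole sequence converges to it.

Put $\varepsilon_s=2\rho\theta_sE(y^s)$. Since $\theta_{s+1}\le2\theta_s$, the bound (18) gives $\varepsilon_{s+1}\le\varepsilon_s^2$ for large $s$. As $\varepsilon_s\to0$, the stated rate follows. □

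The bound (25) involves neither the rank nor the singular values of the Jacobian. The growth of $\theta_s$ keeps $\Phi$ bounded. This guards against convergence to a nonoptimal boundary point, which is known to occur for affine scaling in semidefinite programming [18].

## 6 Limits of invariance

Our methods use the individual Hessians $T_i$, whereas the method of [20] uses only $H$. We first show that $H$ is not enough. By a *regular quadratic program* we mean a problem with a quadratic objective and linear constraints of rank $q$ that satisfies (1).

**Theorem 6.1** *Let an affine invariant step depend only on $y$, $f(x)$, $\nabla f(x)$, $c(x)$, $J$ and $H$. Suppose that $\|\hat y-y^*\|=o(\|y-y^*\|)$ on every regular quadratic program.*

*(i) On any problem, the step is Newton's step wherever $\operatorname{rank}J=q$ and $H$ is positive definite on $\ker J$.*

*(ii) Let (1) hold and $D\ne\{0\}$. Suppose there is $h\in\mathbb R^n$ such that $T^*(u)h\notin\operatorname{range}J^{*T}$ for all $u\in D\setminus\{0\}$, and $h^TT^*(\bar u)h\ne0$ for some $\bar u\in D$. Then $\|\hat x-x^*\|\ge E(y)/C$ at $y=(x^*+th,\lambda^*)$ for all small $t>0$.*

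*Proof.* (i) Consider the problem of minimizing

$$f(x)+\nabla f(x)^T(z-x)+\tfrac12(z-x)^TH(z-x)\qquad\text{subject to}\quad c(x)+J(z-x)=0.$$

It is a regular quadratic program, and its solution is the Newton point $\bar y=(\bar x,\bar\lambda)$. It supplies the same information at $y$ as (P), so it produces the same $\hat y$.

For $t>0$ take $P=t^{-1}I$, $x_0=(1-t^{-1})\bar x$, $A=tI$, $\alpha=t^2$ and $\mu=(t^{-1}-1)\bar\lambda$ in (5). With a suitable $\beta$, this maps the quadratic program to itself and maps $y$ to $\bar y+t(y-\bar y)$. By invariance, the step from the latter point leads to $\bar y+t(\hat y-\bar y)$. Superlinear convergence as $t\to0$ forces $\hat y=\bar y$.

(ii) As $t\to0$, the linear map $v\mapsto J^T(v_R+t^{-1}v_D)$ tends to $v\mapsto J^{*T}v_R+T^*(v_D)h$, which is injective. So $\operatorname{rank}J=q$ for small $t$. By (1) and Debreu's lemma [2], $H^*+kJ^{*T}J^*\succ0$ for some $k$. Hence $H$ is positive definite on $\ker J$ for small $t$.

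Part (i) now gives $\bar u^T(c+J(\hat x-x))=0$. We substitute

$$\bar u^Tc=\tfrac12t^2h^TT^*(\bar u)h+O(t^3),\qquad J^T\bar u=tT^*(\bar u)h+O(t^2),$$

and obtain

$$\left(T^*(\bar u)h+O(t)\right)^T(\hat x-x^*)=\tfrac12t\,h^TT^*(\bar u)h+O(t^2).$$

Since $E(y)=t\|h\|$, the claim follows. □

Fix $q<n$, a matrix $J^*$ of rank less than $q$, and $h\ne0$. The vectors $T^*(u)h$, for $u$ in a basis of $D$, can be prescribed arbitrarily. So the conditions on $h$ in (ii) hold for almost all $T_i^*$. Under (1), almost all second derivatives therefore satisfy the hypotheses of both Theorem 4.3 and Theorem 6.1(ii).

It remains to ask whether higher derivatives or memory can remove the exceptional cases. We consider the problem

$$\min\left\{\tfrac12\|x\|^2\ \middle|\ x_1^j=0,\ j=1,\dots,q\right\}, \tag{27}$$

where $n$ is arbitrary. It has the solution $y^*=0$ with $H^*=I$. The ordinary PDAL method converges quadratically there [13].

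Given $y$, define $w\in\mathbb R^q$ by

$$L(x+h,\lambda)-L(x,\lambda)=\tfrac12\|h\|^2+\sum_{i\ge2}x_ih_i+\sum_{j=1}^qw_jh_1^j. \tag{28}$$

For fixed $x$, the vector $w$ is a triangular affine function of $\lambda$ with diagonal entries $-1$. Thus $(x,\lambda)\mapsto(x,w)$ is a volume-preserving polynomial change of coordinates that fixes the origin.

**Theorem 6.2** *Consider problem (27).*

*(i) Let a constraint invariant step of order $r$ use $N\le q/(r+1)$ evaluations. For fixed $w$ and $x_2,\dots,x_n$, the displacement $\hat x-x$ is the same for all but finitely many values of $x_1$. Consequently, if the step is measurable and $(x,w)$ is uniformly distributed in $[-\delta,\delta]^{n+q}$, then*

$$\operatorname{Prob}\{\|\hat x-x^*\|\le\varepsilon\delta\}\le\varepsilon\qquad\text{for all }\varepsilon,\delta>0. \tag{29}$$

*(ii) Let $q\ge r+1$ and $t\ne0$. An affine invariant method of order $r$, with any memory and any number of evaluations, never changes $x$ when started from $x=(t,0,\dots,0)$, $\lambda=(t,0,\dots,0)$.*

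*Proof.* (i) Put $t=x_1$. By invariance we may pass to the variable $h$. The objective is then (28), the constraints are $(h_1+t)^j$, $j=1,\dots,q$, and the starting point is $(0,0)$. Only the constraints depend on $t$.

Run the step from $(0,0)$ on *reference data*, consisting of the objective (28) and the constraint functions $1,h_1,\dots,h_1^{q-1}$. Let $\xi_1,\dots,\xi_N$ be the first coordinates of the evaluation points, and let $\hat h$ be the primal result. None of these depends on $t$. The polynomial

$$\pi(\xi)=\xi^{\,q-N(r+1)}\prod_{l=1}^N(\xi-\xi_l)^{r+1}$$

has degree $q$. If $\pi(-t)\ne0$, we define

$$\bar c_j(h)=h_1^{j-1}-(-t)^{j-1}\frac{\pi(h_1)}{\pi(-t)},\qquad j=1,\dots,q. \tag{30}$$

At every evaluation point, $\bar c_j$ and $h_1^{j-1}$ have the same derivatives up to order $r$. By induction on the evaluations, the step behaves identically for the constraints (30) and for the reference data. It therefore returns $\hat h$.

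The polynomials $1,\xi,\dots,\xi^{q-1},\pi$ are linearly independent, and hence so are the $\bar c_j$. They have degree at most $q$ in $h_1$ and vanish at $h_1=-t$. The space of all such polynomials has dimension $q$ and basis $(h_1+t)^j$, $j=1,\dots,q$. So $\bar c$ is obtained from the true constraints by a nonsingular matrix $A$.

By invariance, $\hat x=x+\hat h$ whenever $\pi(-t)\ne0$. The inequality $|t+\hat h_1|\le\varepsilon\delta$ confines $t$ to an interval of length $2\varepsilon\delta$, and Fubini's theorem gives (29).

(ii) We regard any finite number of initial steps as one step. Here $w=0$ and the objective (28) is $\frac12\|h\|^2$. The reflection $h\mapsto-h$, combined with sign changes of the constraints, preserves the reference data and the starting point. Hence all evaluation points and $\hat h$ equal $0$. The argument of (i) now applies with $\pi(\xi)=\xi^q$, and it gives $\hat x=x$. □

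On the cube in (i) we have $E=O(\delta)$. By (29), a quadratic estimate can thus hold only on a fraction $O(\delta)$ of the starting points. The same is true for a step drawn at random from the constraint invariant ones. A quadratic step therefore needs more than $q/(r+1)$ evaluations on (27). Under the hypotheses of Theorem 3.2(ii), $\lceil q/(r+1)\rceil+1$ evaluations suffice.

**Remark 2** Problem (27) shows that independence of the Hessians cannot be omitted from (A2). The alternative (a) or (b) cannot be replaced by (1) either. Let $k=N(r+1)$, and take variables $x_1,z,a\in\mathbb R$ and $b\in\mathbb R^k$. We minimize $z^2/2$ subject to

$$x_1^j+ab_j=0\quad(j=1,\dots,k),\qquad(1+z)a=0,\qquad(1+z)b=0.$$

At the origin (1) holds and the constraint Hessians are independent. Start from $x_1=t$, with all other variables and multipliers equal to zero. We repeat the proof of (i), applying the matrix $A$ to the first group of constraints, to the variable $b$, and to the last group. For any affine invariant step of order $r$ with $N$ evaluations, $\hat x_1-t$ is again constant outside a finite set of values of $t$. So (4) fails.

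## 7 Concluding remarks

The second derivatives of the constraints determine a natural metric for the multipliers. With this metric the PDAL method becomes affine invariant, and under (A1) and (A2) it keeps its quadratic rate without any rank condition. Section 6 shows that both the additional information and some condition of this kind are needed.

Forming $S$ takes $O(qn^3+q^2n^2)$ operations for dense data, which is comparable to an interior point step for the semidefinite relaxation. In the setting of Section 5, interior point methods offer polynomial bounds [19] and, under strict feasibility and strict complementarity, superlinear convergence [16]. We do not claim that (25) improves their complexity.

Theorem 4.3 does not cover regular problems that violate (A2). For these one has Newton's method and Theorem 3.2(i). We do not know whether a single affine invariant method can converge quadratically on all regular problems and on all problems satisfying (A1) and (A2). The extension of Theorem 5.2 beyond quadratic data is also open.
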